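\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathrm{H}}
\newcommand{\sL}{\mathrm{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Past}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ih}{\one_{\{\tau_n=h\}}}
\newcommand{\il}{\one_{\{\tau_n=l\}}}
\newcommand{\sbar}{\bar{\sigma}}
\newcommand{\shat}{\widehat{\sigma}}

\begin{document}
\title{\LARGE \bf Inspecting One Vehicle Later:\\ Time Stamps in the V2I Misbehavior Inspection Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the signaling game of Wu, Jin, Amin and Jaillet, vehicles can falsely claim a priority lane, and an operator without commitment decides whom to inspect. When misbehavior is cheap, its equilibrium rate decays like $1/F$ in the fine $F$ and never vanishes. We ask what changes if the operator also reads the time stamps of the messages. We assume that priority vehicles have independent headways with a log-concave density of unbounded support, that the other vehicles form a Poisson stream, and that each vehicle sees all earlier messages and no later ones. If the operator must decide on arrival, the time stamps give no asymptotic improvement. If she can wait for the next priority claim, they reduce misbehavior for every headway law except the exponential. For a density that behaves like $u^{k-1}$ near zero, we find the misbehavior rate in every equilibrium, with its leading constant, as the fine and the number of vehicles grow. Its order is $F^{-k}$ for $1\le k<2$, $F^{-2}\log F$ for $k=2$, and $F^{-2}$ for every $k>2$. The exponent stops at two because the violators switch to tailgating. If there is a positive minimum headway, an explicit finite fine eliminates misbehavior in every equilibrium.
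\end{abstract}

\section{Introduction}
Vehicle-to-Infrastructure (V2I) communications allow a highway operator to grant access to a priority lane on the strength of a message, and such a message can be forged. Wu, Jin, Amin and Jaillet \cite{wjaj} modeled this situation as a signaling game. Their operator pays $p^d$ per inspection, collects a fine $F$ from each detected violator, and cannot commit to an inspection rate. She therefore inspects only when false claims are common enough. For large fines, each compliant vehicle provides cover for $p^d/(F-p^d)$ violators, so no fine deters misbehavior completely.

Side information about violators has been studied in several other settings. In statistical inspection games the inspector applies a Neyman--Pearson test to a measurement, and the slope of the test's error curve determines the violation probability \cite{avz}. In adversarial classification the attacker chooses the observed features, and in equilibrium he imitates the distribution of normal users \cite{dlm}. In covert communication, the order of $\sqrt N$ packets, and no more, can be added to a renewal stream of $N$ packets without being noticed \cite{sgth}. The first two models treat each suspect in isolation. In the third, the warden asks only whether an insertion occurred, and the inserter may retime legitimate packets. To our knowledge, the equilibrium has not been determined when an inspector must identify individual violators who choose their own positions in a stream.

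In this paper we study that problem in the game of \cite{wjaj}. The operator there forms her belief from the claimed class alone. However, the road-side unit (RSU) also knows \emph{when} each claim arrived. The toll example of \cite{wjaj} has Poisson arrivals, whereas many standard headway models make short gaps rare or impossible \cite{cowan}. We ask whether the time stamps allow an operator without commitment to deter more misbehavior, and by how much.

In our game each vehicle sees all earlier messages before choosing its own. It can therefore choose the gap in front of it, but not the gap behind it. The operator may use any rule that depends on her log of messages, and the equilibrium concept is Perfect Bayesian Equilibrium (PBE). The difficulty is that the evidence is endogenous: each violation changes the gaps around neighboring vehicles and the behavior of all later ones. We avoid computing posterior beliefs by comparing the operator's equilibrium rule with a one-parameter family of simple rules.

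For log-concave headways of unbounded support, we show the following. (i) If the operator must decide on arrival, the misbehavior rate of \cite{wjaj} remains correct for large fines, asymptotically in general and exactly when the hazard rate is bounded. (ii) If she can wait for the next priority claim and there is a positive minimum headway, a finite fine deters all misbehavior. We find the exact fine at which such an equilibrium first appears. (iii) Without a minimum headway, waiting multiplies the rate by a factor that tends to the headway density at zero times the mean headway, as the fine and the number of vehicles grow. This factor equals one only for Poisson traffic. (iv) If the density behaves like $u^{k-1}$ at zero, the rate has order $F^{-\min\{k,2\}}$ in the same limit, with an extra logarithm at $k=2$. We compute the leading constant, which for $k\ge2$ depends on the shape of the headway law only through $k$.

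We also examine the role of the vehicles' information. Vehicles that see nothing misbehave at rate $O(F^{-k})$, so the ceiling at exponent two is a strategic effect. A short preview of the traffic behind restores the order $1/F$ when there is no minimum headway. Complete deterrence survives any preview shorter than the minimum headway. Finally, we evaluate our bounds on the toll example of \cite{wjaj}.

\section{Modeling Arrivals and Misbehavior}\label{sec_model}
As in \cite{wjaj}, there are two types of agents, $h$ and $l$, which are entitled to servers $\sH$ and $\sL$ respectively. The total arrival rate is $\lambda$, and the share of type $h$ is $\theta\in(0,1)$. A type $l$ agent who signals $\sH$ is a \emph{violator}. He pays a misbehavior cost $p^t$, and a fine $F$ if he is inspected. He saves the travel cost $\Delta(\sbar)$, where $\sbar$ is the overall misbehavior rate. A vehicle known to be of type $h$ passes the RSU at time $0$.

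We make the following assumptions:
\begin{enumerate}
\item[(A1)] The headways $W_1,W_2,\dots$ between type $h$ arrivals are independent copies of a variable $W$ with mean $1/(\theta\lambda)$. For some $w\ge0$, its density $f$ is positive and log-concave on $(w,\infty)$, and zero elsewhere.
\item[(A2)] Type $l$ agents arrive as an independent Poisson process of rate $\lambda_l=(1-\theta)\lambda$.
\item[(A3)] $\Delta:[0,1]\to\mathbb R$ is continuous and strictly decreasing, $0<p^t<\Delta(0)$, and $0<p^d<F$.
\end{enumerate}
(A1) covers the exponential law, the gamma and Weibull laws with shape at least one, and their shifts. We call $w$ the \emph{minimum headway}. The condition $p^t<\Delta(0)$ is regime $B$ of \cite{wjaj}, in which the misbehavior cost alone does not deter.

We write $S(u)=\Pr(W>u)$, $r=f/S$ and $R=-\log S$. By log-concavity, $f$ is bounded and the hazard rate $r$ is non-decreasing, so $R$ is convex \cite{bb}. In particular, $S(a+x)/S(a)$ is non-increasing in $a$.

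\begin{remark}
Time stamps are taken upstream of the lanes, so arrival times do not respond to misbehavior. As in \cite{wjaj}, travel costs depend only on average flows, and an agent takes them as given. We assume that type $h$ agents signal truthfully; this is the conclusion of Proposition 1 of \cite{wjaj}.
\end{remark}

\section{Signaling game with time stamps}\label{sec_game}
Let $0<t_1<t_2<\cdots$ be the arrival times of all agents, and let $\tau_n\in\{h,l\}$ be the type of agent $n$. The first $N$ agents play the game, and later agents are truthful. Let $J$ be the first index after $N$ with $\tau_J=h$. The \emph{log} consists of the arrival times and signals of agents $1,\dots,J$. All sums over $n$ run from $1$ to $N$.

Agent $n$ knows his type and the history $\G_n$, which consists of $t_1,\dots,t_n$ and the signals of agents $1,\dots,n-1$. If his type is $l$, he misbehaves with a $\G_n$-measurable probability $\sigma_n$. We realize this choice as the event $\xi_n<\sigma_n$, where $\xi_1,\dots,\xi_N$ are independent and uniform on $[0,1]$. Let $K$ be the expected number of type $h$ agents among the first $N$, and let $M$ be the expected number of violators. The \emph{misbehavior rate} is $\sbar=M/(N-K)$. By the law of large numbers, $K/N\to\theta$ as $N\to\infty$.

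If agent $n\le N$ signals $\sH$, the operator inspects him with a probability $\psi_n$ that depends on her information $\mathcal O_n$. We compare two timings:
\begin{itemize}
\item[-] \emph{Immediate inspection}: $\mathcal O_n$ is the log up to and including agent $n$.
\item[-] \emph{Deferred inspection}: $\mathcal O_n$ is the log up to and including the next $\sH$ signal. We also allow the version in which $\mathcal O_n$ is the entire log. All results on deferred inspection hold for both versions.
\end{itemize}
Inspections are processed off-line: later decisions do not depend on them or on their outcomes.

Consider the play in which agent $n$ is made to signal $\sH$, while the other agents follow their strategies with the same $\xi$. Let $\chi_n$ be the value of $\psi_n$ in that play. It is a function of the arrival times, the types of the other agents and their variables $\xi_j$. The inspection risk that agent $n$ perceives is $\pi_n=\E[\chi_n\mid\G_n,\tau_n=l]$. We define
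\begin{equation}\label{params}
\rho=\frac{p^d}{F-p^d},\qquad s=\frac{\Delta(\sbar)-p^t}{F},\qquad s_0=\frac{\Delta(0)-p^t}{F},\qquad \shat=\frac{\rho K}{N-K}.
\end{equation}
Here $s\le s_0$ is the risk at which misbehavior breaks even. The quantity $\shat$ is the threshold rate of \cite{wjaj}, with $K/N$ in place of $\theta$. It is their equilibrium rate for all large fines, and we use it as our benchmark. Note that $\sbar/\shat=M/(\rho K)$.

\begin{definition}\label{def_pbe}
A profile $(\sigma,\psi^*)$ with beliefs $\beta$ is a PBE if, almost surely for each $n\le N$:
\begin{itemize}
\item \emph{Sequential rationality}: (i) $\sigma_n>0$ implies $\pi_n\le s$, and $\sigma_n<1$ implies $\pi_n\ge s$. (ii) If agent $n$ signals $\sH$, then $\psi^*_n$ maximizes $\psi_n(F\beta_n-p^d)$ over $\psi_n\in[0,1]$.
\item \emph{Consistency}: If agent $n$ signals $\sH$, then $\beta_n=\Pr(\tau_n=l\mid\mathcal O_n)$.
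\end{itemize}
\end{definition}
We impose nothing on histories of probability zero. Our statements about every PBE therefore hold under any refinement.

\section{Equilibrium Characterization}
In Sec.~\ref{properties} we establish existence, prove two lemmas, and solve the game with immediate inspection. In Sec.~\ref{regimes} we turn to deferred inspection, where the regimes are determined by the frequency of short headways.

\subsection{General properties of PBE}\label{properties}
\begin{proposition}\label{exist}
Under (A1)--(A3), a PBE exists for every $N$ and each timing.
\end{proposition}
Appendix \ref{app_exist} derives this from a theorem on games with nested information \cite{jls}. No other proof uses that theorem.

Let $a_n$ be the time from the previous type $h$ arrival to $t_n$, and let $b_n$ be the time from $t_n$ to the next one. The operator does not see these. She sees the \emph{front gap} $u_n\le a_n$ and the \emph{rear gap} $y_n\le b_n$, which are the distances to the previous and next $\sH$ signals. Let $\Past_n$ consist of $\xi$ and the times and types of agents $1,\dots,n$. By (A1) and (A2),
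\begin{equation}\label{residual}
\Pr(b_n>x\mid\Past_n)=\begin{cases}S(x)&\text{if }\tau_n=h,\\ S(a_n+x)/S(a_n)&\text{if }\tau_n=l.\end{cases}
\end{equation}
Define $\Lambda(a,b)=f(a)f(b)/f(a+b)$, with $0/0=0$. Part (a) of the next lemma is the Georgii--Nguyen--Zessin identity \cite{dvj} for our arrival process.

\begin{lemma}\label{arrivals}
(a) Let $n\le N$, and let $Z\ge0$ be a function of the arrival times, the types and $\xi$ that does not depend on $\tau_n$. Then
\[\E[\ih Z]=\lambda_l^{-1}\,\E[\il Z\,\Lambda(a_n,b_n)].\]
(b) For any bounded $\varphi\ge0$, we have $\sum_n\E[\ih\varphi(a_n)]\le(K+1)\E[\varphi(W)]$. If $\varphi$ is non-increasing, the sum is at least $K\,\E[\varphi(W)]$.
\end{lemma}
\begin{proof}
(a) The joint density of the times and types of agents $1,\dots,J$ is the product of $e^{-\lambda_lt_J}$, a factor $\lambda_l$ for each type $l$ agent, and a factor $f(W_i)$ for each type $h$ headway. Changing $\tau_n$ from $l$ to $h$ leaves $J$ and $Z$ unchanged. It replaces the factor $\lambda_lf(a_n+b_n)$ by $f(a_n)f(b_n)$, and the first is positive whenever the second is.

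(b) Let $E_i$ be the event that the $i$-th type $h$ agent is among the first $N$ agents, and let $E_0$ be the sure event. The sum equals $\sum_{i\ge1}\E[\varphi(W_i)\one_{E_i}]$, and $\sum_{i\ge1}\Pr(E_i)=K$. The upper bound holds because $E_i\subseteq E_{i-1}$ and $E_{i-1}$ is independent of $W_i$. Given the other headways and the Poisson process, $\one_{E_i}$ is non-increasing in $W_i$. Chebyshev's association inequality then gives the lower bound.
\end{proof}

Let $A=(A_n)$ be a family of events with $A_n\in\G_n$, and count only the agents $n\le N$ for whom $A_n$ occurs. We write $M(A)$ for the expected number of violators among them. For an inspection rule $\psi$, we write $C(\psi,A)$ for the expected number of inspected violators, and $D(\psi,A)$ for the expected number of inspected type $h$ agents. We omit $A$ when all agents are counted.

\begin{lemma}\label{ineq}
In any PBE, for every rule $\psi$ available to the operator and every $A$,
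\begin{equation}\label{compare}
C(\psi,A)-\rho D(\psi,A)\le sM(A)-\rho D(\psi^*,A).
\end{equation}
Moreover, if $s\ge0$, then
\begin{equation}\label{slack}
\sum_n\E[\il(s-\pi_n)^+]\le sM.
\end{equation}
\end{lemma}
\begin{proof}
The operator's expected utility from the counted agents is $(F-p^d)(C-\rho D)$. Her rule does not affect the law of the log, and she observes $A_n$. Hence $\psi^*$ maximizes $C(\psi,A)-\rho D(\psi,A)$. The agents' rationality gives $C(\psi^*,A)=\sum_n\E[\il\one_{A_n}\sigma_n\pi_n]\le sM(A)$, which proves \eqref{compare}. Since $\pi_n<s$ forces $\sigma_n=1$, we have $(s-\pi_n)^+\le s\sigma_n$, which proves \eqref{slack}.
\end{proof}

The next proposition shows that the front gap is of almost no use to the operator. The violators imitate the arrival intensity of the compliant vehicles, which is a sequential form of the mimicry found in \cite{dlm}.

\begin{proposition}\label{immediate}
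Assume (A1)--(A3) and immediate inspection. Suppose that $s_0<1$, $\shat<1$ and $\Delta(\shat)>p^t$, as is the case for all large $F$. Then every PBE satisfies
\[1-\Big(1+\frac1K\Big)\Pr\big(\rho\,r(W)>\lambda_l\big)\le\frac{\sbar}{\shat}\le1.\]
In particular $\sbar/\shat\to1$ as $F\to\infty$, and $\sbar=\shat$ whenever $\rho\sup r\le\lambda_l$.
\end{proposition}
\begin{proof}
Let $P_n=\Pr(\tau_n=h\mid\G_n)$. This is the conditional mean of $P_n'=r(a_n)/(r(a_n)+\lambda_l)$, which is the same probability given also the earlier types. Thus $P_n<1$. Under immediate inspection, $\pi_n$ is simply the probability with which $\psi^*$ inspects an $\sH$ signal after the history $\G_n$.

If $(1-P_n)\sigma_n>\rho P_n$, the operator strictly prefers to inspect. Then $\pi_n=1>s$ and $\sigma_n=0$, a contradiction. Summing over $n$ gives $M\le\rho K$, so $\sbar\le\shat$ and $s>0$. If $(1-P_n)\sigma_n<\rho P_n$, then $\pi_n=0<s$ and $\sigma_n=1$. Therefore $(1-P_n)\sigma_n=\min\{1-P_n,\rho P_n\}$. By Jensen's inequality,
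\[M\ge\sum_n\E\big[\min\{1-P_n',\rho P_n'\}\big]\ge\rho\sum_n\Pr\big(\tau_n=h,\ \rho\,r(a_n)\le\lambda_l\big).\]
Lemma \ref{arrivals}(b), applied to the indicator of $\{\rho r>\lambda_l\}$, completes the proof.
\end{proof}

\subsection{Equilibrium regimes under deferred inspection}\label{regimes}
We first determine when misbehavior can be deterred completely. Let $q=\Pr(W<2w)$, which is positive if and only if $w>0$.

\begin{theorem}\label{thm_zero}
Assume (A1)--(A3) and deferred inspection. For every $N$:
\begin{enumerate}
\item[(a)] There is a PBE with $\sbar=0$ if and only if $qF\ge\Delta(0)-p^t$.
\item[(b)] If $(1-2\rho)\,qF>\Delta(0)-p^t$, then every PBE has $\sbar=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $d>0$, let the \emph{proximity rule} $\psi^{[d]}$ inspect agent $n$ if $\min\{u_n,y_n\}<d$. A type $h$ agent inspected by this rule either has $\min\{a_n,b_n\}<d$, or is adjacent, among the $\sH$ signals, to a violator at distance less than $d$. That violator is also inspected, and he has only two neighbors. By \eqref{residual} and Lemma \ref{arrivals}(b), it follows that $D(\psi^{[d]})\le2(K+1)\Pr(W<d)+2C(\psi^{[d]})$. Hence \eqref{compare} gives, in any PBE,
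\begin{equation}\label{prox}
(1-2\rho)\,C(\psi^{[d]})\le s_0M+2\rho(K+1)\Pr(W<d).
\end{equation}
Let $w>0$ and take $d=w$. A violator with $a_n<w$ is always inspected. If $a_n\ge w$, then by \eqref{residual} we have $b_n<w$ with conditional probability
\[1-S(a_n+w)/S(a_n)\ge1-S(2w)/S(w)=q.\]
Thus $\psi^{[w]}$ exposes each violator to a risk of at least $q$. Then \eqref{prox} gives $(1-2\rho)qM\le s_0M$ when $\rho<1/2$, which proves (b).

For (a), suppose that $q\ge s_0$. Under $\sigma\equiv0$ the rule $\psi^{[w]}$ almost surely inspects nobody, which is optimal, and it gives $\pi_n\ge s_0$. So this profile is a PBE.\footnote{Off the equilibrium path, the inspections are justified by the belief that the inspected agents are violators. After a deviation this belief is compatible with the log, since deleting those agents leaves no gap shorter than $w$.}

Conversely, consider a PBE with $M=0$. Taking $\psi\equiv0$ in \eqref{compare} gives $D(\psi^*)=0$. By Lemma \ref{arrivals}(a), $\chi_1=0$ almost surely on $\{\tau_1=l,\ a_1>w,\ b_1>w\}$. We have $a_1=t_1$, and $t_1$ has a positive density on $\{\tau_1=l\}$. Hence, for almost every $t_1>w$,
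\[s_0\le\pi_1\le1-S(t_1+w)/S(t_1).\]
Letting $t_1\downarrow w$ gives $s_0\le q$.
\end{proof}

When $w=0$, some misbehavior always remains. Its rate is governed by the function
\begin{equation}\label{Phi}
\Phi(z)=\Pr\big(S(W_1+W_2)\ge(1-z)S(W_1)\big),\qquad z\in(0,1).
\end{equation}
To interpret $\Phi$, consider fully compliant traffic. Suppose that the operator inspects vehicles with short rear gaps, with the cutoff chosen so that a lone violator would face risk $z$ at every front gap. Then $\Phi(z)$ is the fraction of vehicles that she inspects. We also define
\[g_k(x)=\big((1+x)^{1/k}-x^{1/k}\big)^k,\qquad I_k=\int_0^\infty g_k(x)\,dx.\]
Since $g_k(x)\sim k^{-k}x^{1-k}$ as $x\to\infty$, the constant $I_k$ is finite exactly when $k>2$.

In the asymptotic statements below, $F\to\infty$ and $N\to\infty$ at any relative speed, the other parameters are fixed, and a PBE is selected arbitrarily for each $(F,N)$.

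\begin{theorem}\label{thm_rate}
Assume (A1)--(A3) with $w=0$, and deferred inspection.
\begin{enumerate}
\item[(a)] For all $F$ and $N$, and all $z\in(0,1)$ with $z>s_0+\rho(1+z)$, every PBE satisfies
\begin{equation}\label{finite}
\frac{\sbar}{\shat}\le\Big(1+\frac1K\Big)\frac{\Phi(z)}{z-s_0-\rho(1+z)}.
\end{equation}
\item[(b)] $\sbar/\shat\to f(0+)\,\E[W]$. The limit is at most $1$, with equality if and only if $W$ is exponential.
\item[(c)] Suppose that $f(u)\sim cu^{k-1}$ as $u\downarrow0$, with $c>0$ and $k\ge1$. Then
\[
\frac{\sbar}{\shat}\sim
\begin{cases}
c\,\E[r(W)^{-k}]\,s_0^{\,k-1}&\text{if }1\le k<2,\\[2pt]
\frac12\,s_0\log(1/s_0)&\text{if }k=2,\\[2pt]
2I_k\,s_0&\text{if }k>2.
\end{cases}
\]
\item[(d)] Suppose that $k>2$ in (c). For each $\delta>0$ there is a constant $T$ such that, for all large $F$ and $N$, the expected number of violators with front gap above $TF^{-1/k}$ is at most $\delta M$.
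\end{enumerate}
\end{theorem}
Appendix \ref{app_rate} contains the proof. Both $\shat$ and $s_0$ have order $1/F$, which gives the rates in Table \ref{summary}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
&$k=1$&$1<k<2$&$k=2$&$k>2$&$w>0$\\ \hline
Immediate&$F^{-1}$&$F^{-1}$&$F^{-1}$&$F^{-1}$&$F^{-1}$\\ \hline
Deferred&$F^{-1}$&$F^{-k}$&$F^{-2}\log F$&$F^{-2}$&$0$\\ \hline
\end{tabular}
\caption{Order of the equilibrium misbehavior rate for large $F$ and $N$}\label{summary}
\end{table}

We note three implications:
\begin{itemize}
\item[-] Waiting for one priority claim is enough. Access to the entire log changes neither the order nor the leading constant.
\item[-] Among the headway laws in (A1), the exponential law used in the example of \cite{wjaj} is the only one for which waiting brings no asymptotic gain.
\item[-] For $k>2$, almost all violators tailgate, in the sense of part (d). This explains the ceiling on the exponent. To impose risk $z$ on a violator whose front gap has order $z^{1/k}$, the operator must react to rear gaps of the same order. Two consecutive compliant headways are that short with probability of order $z^2$, whatever the value of $k$.
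\end{itemize}

Finally, we consider two variants of the agents' information. \emph{Blind} agents observe nothing but their type, not even their index, and misbehave with a common constant probability. Agents with a \emph{preview} of length $\delta>0$ observe $\G_n$ and also whether $t_{n+1}>t_n+\delta$. In each variant, the risk in Definition \ref{def_pbe} is conditioned on what the agent observes.

\begin{proposition}\label{variants}
Assume (A1)--(A3) and deferred inspection. In every PBE of the respective variant:
\begin{enumerate}
\item[(a)] If agents are blind and $f(u)\sim cu^{k-1}$ as $u\downarrow0$, then $\sbar=O(F^{-k})$.
\item[(b)] If agents have a preview of fixed length and $w=0$, then $\sbar=\Theta(F^{-1})$.
\item[(c)] If agents have a preview of length $\delta<w$, then $\sbar=0$ whenever
\[(1-2\rho)\Pr(W<2w\mid W>w+\delta)>s_0.\]
\end{enumerate}
\end{proposition}
Appendix \ref{app_var} contains the proof.

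\section{Toll Evasion Example}
We use the parameters of \cite{wjaj}: $\lambda=2400$ veh/hr, $\theta=0.3$, $p^t=0.5$ USD, $p^d=5$ USD and $F=100$ USD. To isolate the effect of the time stamps, we keep their travel costs for every headway law:
\[\Delta(\sbar)=\frac{50}{20+1680\,\sbar}-\frac{50}{980-1680\,\sbar}.\]
Beyond its zero we continue $\Delta$ as any continuous decreasing function, which does not affect the equilibria. Then $\Delta(0)\approx2.449$, $s_0\approx0.0195$ and $\rho=1/19$. For large $N$, the benchmark is $\shat\approx2.26\%$.\footnote{These values are computed from the formulas of \cite{wjaj}. The values printed there, $2.35$ and $2.15\%$, are slightly different.} The mean priority headway is $5$ seconds.

First let the headways be Weibull with shape $3$. In this case $\Phi(z)\le I_3\log^2(1-z)$; see Remark \ref{weibull}. Substituting $y^3=x/(1+x)$ gives
\[I_3=\int_0^1\frac{3y^2\,dy}{(1+y+y^2)^3}=\frac{\pi}{3\sqrt3}-\frac12\approx0.1046.\]
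With $z=0.15$, the bound \eqref{finite} gives $\sbar/\shat<0.04$ for large $N$. Deferred inspection therefore lowers misbehavior by a factor of at least $25$ in every PBE, to at most about $0.09\%$.

Next let each headway be one second plus an exponential time with mean four seconds. Under immediate inspection $\sbar=\shat$, by Proposition \ref{immediate}. Under deferred inspection we have $q=1-e^{-1/4}\approx0.221$, and Theorem \ref{thm_zero}(b) shows that nobody misbehaves in any PBE. The condition of that theorem already holds with a fine of $22$ USD.

\section{Concluding remarks}
We added time stamps to the inspection game of \cite{wjaj}. When vehicles see only earlier traffic, they can imitate everything that the operator knows at the moment of their arrival. Her advantage comes from the gap that forms behind them. For log-concave headways, this gap allows complete deterrence if there is a minimum headway. If the density behaves like a power near zero, it yields the rates in Table \ref{summary}.

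Our analysis assumes exact time stamps, independent headways, and compliant vehicles that do not slow down behind a violator before reaching the RSU. We have determined the misbehavior rate, but we do not claim that the equilibrium strategies are unique. We also leave open whether equilibria with misbehavior exist for fines between the two thresholds of Theorem \ref{thm_zero}.

\begin{appendices}
\section{Proof of Theorem \ref{thm_rate}}\label{app_rate}
Here $w=0$, and we write $f_0=f(0+)$. For $z\in(0,1)$ and $a\ge0$, define $v_z(a)$ by
\[S(a+v_z(a))=(1-z)S(a),\]
and let $\varphi_z(a)=\Pr(W\le v_z(a))$. Since $R$ is convex, both functions are non-increasing in $a$, and both increase in $z$. Moreover $\varphi_z(0)=z$ and $\Phi(z)=\E[\varphi_z(W)]$.

The plan is to show that $M/(\rho K)$ is asymptotically the slope of $\Phi$ at $s$, as it would be in a one-shot statistical inspection game \cite{avz}. The next two lemmas control the interactions between violators and their neighbors, uniformly in $N$ and in the agents' strategies.

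\begin{lemma}\label{lower}
There is a function $\eta$, depending only on $f$ and $\lambda_l$, with $\eta(z)\to0$ as $z\to0$, such that every PBE with $0<s<1$ satisfies
\[D(\psi^*)\ge K\Phi(s)-\eta(s)M.\]
\end{lemma}
\begin{proof}
By log-concavity, $\Lambda(a,b)$ is non-decreasing in $b$, and $\Lambda(a,0+)=f_0$. Let $\kappa(a)=\Lambda(a,v_s(a))$. Since $r$ is non-decreasing, $f(a)/f(a+v_s(a))\le1/(1-s)$. Hence
\[f_0\le\kappa(a)\le\bar\kappa:=\frac1{1-s}\sup_{0<v\le v_s(0)}f(v),\]
and $\bar\kappa\to f_0$ as $s\to0$.

Let $e_n$ be the indicator of $\{b_n\le v_s(a_n)\}$. By \eqref{residual} and Lemma \ref{arrivals}(b), we have $\sum_n\E[\ih e_n]\ge K\Phi(s)$. The monotonicity of $\Lambda$ gives the Neyman--Pearson inequality
\[(\chi_n-e_n)\big(\Lambda(a_n,b_n)-\kappa(a_n)\big)\ge0.\]
Applying Lemma \ref{arrivals}(a) to $\chi_n$ and to $e_n$, then this inequality, and then \eqref{residual}, we obtain
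\begin{align*}
\lambda_l\big(D(\psi^*)-K\Phi(s)\big)&\ge\sum_n\E[\il(\chi_n-e_n)\Lambda(a_n,b_n)]\\
&\ge\sum_n\E[\il(\chi_n-e_n)\kappa(a_n)]=\sum_n\E[\il(\chi_n-s)\kappa(a_n)].
\end{align*}
Now replace $\kappa(a_n)$ by $\kappa(u_n)$, which is $\G_n$-measurable. The last sum becomes
\[\sum_n\E[\il(\pi_n-s)\kappa(u_n)],\]
which is at least $-\bar\kappa sM$ by \eqref{slack}. The replacement changes the sum by at most $(\bar\kappa-f_0)\sum_n\Pr(\tau_n=l,\ u_n\ne a_n)$.

If $\tau_n=l$ and $u_n\ne a_n$, then $t_n\in(t_j,t_j+b_j)$ for some violator $j$. Given $\Past_j$, the expected number of type $l$ arrivals in this interval is $\lambda_l\E[b_j\mid\Past_j]$, which is at most $\lambda_l\E[W]$ by \eqref{residual}. So $\sum_n\Pr(\tau_n=l,\ u_n\ne a_n)\le\lambda_l\E[W]M$. The lemma follows with $\eta(s)=\bar\kappa s/\lambda_l+(\bar\kappa-f_0)\E[W]$.
\end{proof}

Let $\psi^z$ be the rule that inspects agent $n$ if $y_n\le v_z(u_n)$. It is available under both versions of deferred inspection. The \emph{predecessor} and \emph{successor} of an agent are the senders of the previous and next $\sH$ signals. Let $B^z_n\in\G_n$ be the event that the predecessor of $n$ is an agent $j\ge1$ and $u_n\le v_z(u_j)$. On this event, an $\sH$ signal from $n$ causes $\psi^z$ to inspect $j$. For $x\ge0$, let $U^x_n=\{u_n>x\}$.

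\begin{lemma}\label{upper}
In any PBE, for all $z\in(0,1)$, $x\ge0$ and $A$,
\begin{align}
C(\psi^z,A)&\ge zM(A),\label{power}\\
D(\psi^z,U^x)&\le(K+1)\,\E[\varphi_z(W);W>x]+zM+M(B^z).\label{false}
\end{align}
If $z\ge s_0+2\rho$, then also
\begin{equation}\label{trigger}
M(B^z)\le z\big((K+1)\Phi(z)+2M\big).
\end{equation}
\end{lemma}
\begin{proof}
Since $y_n\le b_n$ and $v_z(a_n)\le v_z(u_n)$, a violator is inspected whenever $b_n\le v_z(a_n)$. Given $\Past_n$, this has probability $z$. That proves \eqref{power}.

Each type $h$ agent $n$ inspected by $\psi^z$ belongs to one of three groups:
\begin{enumerate}
\item[(i)] His predecessor and successor both have type $h$. Then $u_n=a_n$ and $b_n\le v_z(a_n)$. By \eqref{residual} and Lemma \ref{arrivals}(b), the expected number of such agents with $u_n>x$ is at most $(K+1)\E[\varphi_z(W);W>x]$.
\item[(ii)] His predecessor is a violator and his successor has type $h$. Then $b_n\le v_z(0)$, which has probability $z$ given $\Past_n$. Each violator is the predecessor of at most one type $h$ agent, so the expected size of this group is at most $zM$.
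\item[(iii)] His successor is a violator $j$. Then $B_j^z$ occurs, so the expected size of this group is at most $M(B^z)$.
\end{enumerate}
Adding the three bounds proves \eqref{false}.

For \eqref{trigger}, consider the type $h$ agents $n\le N$ for whom $B_n^z$ occurs. Their predecessors are distinct, and each is a violator or a member of group (i) or (ii). So their expected number is at most $(K+1)\Phi(z)+2M$. If such an agent is himself inspected, then either $b_n\le v_z(0)$, which has conditional probability $z$, or he is in group (iii). Therefore
\[D(\psi^z,B^z)\le z\big((K+1)\Phi(z)+2M\big)+M(B^z).\]
On the other hand, \eqref{compare} and \eqref{power} give, for any $A$,
\begin{equation}\label{local}
(z-s_0)M(A)\le\rho D(\psi^z,A).
\end{equation}
Taking $A=B^z$ and using $z-s_0-\rho\ge\rho$ proves \eqref{trigger}.
\end{proof}

\begin{lemma}\label{asym}
Let $z\to0$. If $f_0=0$, then $\Phi(z)=o(z)$. If $f(u)\sim cu^{k-1}$, then
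\[
\Phi(z)\sim\begin{cases}
(c/k)\,\E[r(W)^{-k}]\,z^k&\text{if }1\le k<2,\\
\frac14z^2\log(1/z)&\text{if }k=2,\\
I_kz^2&\text{if }k>2.
\end{cases}
\]
For $k>2$ and fixed $x\ge0$, we also have $\E[\varphi_z(W);R(W)>xz]\sim z^2\int_x^\infty g_k$.
\end{lemma}
\begin{proof}
Put $\epsilon=-\log(1-z)\sim z$, so that $R(a+v_z(a))-R(a)=\epsilon$. For $a>0$ we have $v_z(a)\le\epsilon/r(a)$ and $v_z(a)/\epsilon\to1/r(a)$. Also $v_z(a)\le v_z(0)\to0$. Since $\E[1/r(W)]=\int S=\E[W]$, we get
\[\Phi(z)\le\epsilon\,\E[W]\sup_{0<v\le v_z(0)}f(v),\]
which proves the first claim.

Now let $f(u)\sim cu^{k-1}$. Then $r(u)\sim cu^{k-1}$ and $R(u)\sim cu^k/k$ at zero, and
\[\varphi_z(a)=(1+o(1))\,(c/k)\,v_z(a)^k\quad\text{uniformly in }a.\]
Near zero, $fr^{-k}$ has order $u^{-(k-1)^2}$. So $\E[r(W)^{-k}]$ is finite for $k<2$, and dominated convergence settles this case.

Let $k\ge2$. The variable $X=R(W)$ is standard exponential. With $Q=R^{-1}$, we have $v_z(W)=Q(X+\epsilon)-Q(X)$, and
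\[Q'(y)=\frac{1}{r(Q(y))}\sim\Big(\frac kc\Big)^{1/k}\frac{y^{1/k-1}}{k}\qquad(y\to0).\]
Fix $\delta\in(0,1)$. If $x_0>0$ is small enough, then for all small $z$ the ratio of $\varphi_z(W)$ to $\epsilon g_k(X/\epsilon)$ lies in $[1-\delta,1+\delta]$ on $\{X\le x_0\}$. On $\{X>x_0\}$, the bound $v_z\le\epsilon/r$ gives $\varphi_z(W)=O(\epsilon^k)$. Hence
\[\E[\varphi_z(W);X>xz]=(1\pm\delta)\,\epsilon^2\int_{xz/\epsilon}^{x_0/\epsilon}e^{-\epsilon y}g_k(y)\,dy+O(\epsilon^k).\]
For $k>2$ the integral tends to $\int_x^\infty g_k$. For $k=2$ and $x=0$ it is asymptotic to $\frac14\log(1/\epsilon)$, because $g_2(y)\sim1/(4y)$ and $(1-e^{-\epsilon y})g_2(y)\le\epsilon/4$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{remark}\label{weibull}
For Weibull headways, $R(u)$ is exactly proportional to $u^k$. Then $\varphi_z(W)\le R(v_z(W))=\epsilon g_k(X/\epsilon)$, so $\Phi(z)\le I_k\epsilon^2$ for all $z$.
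\end{remark}

\begin{proof}[Proof of Theorem \ref{thm_rate}]
(a) Combining \eqref{local}, \eqref{false} with $x=0$, and $M(B^z)\le M$ gives
\[(z-s_0)M\le\rho\big((K+1)\Phi(z)+(1+z)M\big),\]
which is \eqref{finite}.

(c) The rule $\psi\equiv1$ in \eqref{compare} gives $(1-s_0)M\le\rho K$. Hence $\sbar\to0$, and the continuity of $\Delta$ gives $s\sim s_0$. Put $z_1=2s_0+2\rho$. Then $s$, $\rho$ and $z_1$ are each asymptotic to a positive multiple of $1/F$. Let $\gamma=\min\{k,2\}$. By Lemma \ref{asym}, $\Phi(xs)/\Phi(s)\to x^\gamma$ for each fixed $x>0$, and $\Phi(z_1)=O(\Phi(s))$.

Fix $x\in(0,2)$ and let $z=xs\le z_1$. By \eqref{compare} and \eqref{power},
\[(z-s)M\le\rho\big(D(\psi^z)-D(\psi^*)\big).\]
We bound $D(\psi^*)$ by Lemma \ref{lower}. We bound $D(\psi^z)$ by \eqref{false}, using $B_n^z\subseteq B_n^{z_1}$ and \eqref{trigger} at $z_1$. The result is
\[\frac{(z-s)M}{\rho}\le(K+1)\Phi(z)-K\Phi(s)+z_1(K+1)\Phi(z_1)+\big(3z_1+\eta(s)\big)M.\]
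Divide by $K\Phi(s)$ and set $Y=sM/(\rho K\Phi(s))$. Since $K\to\infty$ and $\rho/s$ is bounded,
\[\big(x-1-o(1)\big)\,Y\le x^\gamma-1+o(1).\]
For $x>1$ this gives $\limsup Y\le(x^\gamma-1)/(x-1)$. For $x<1$ it gives $\liminf Y\ge(1-x^\gamma)/(1-x)$. Letting $x\to1$ from both sides, we find $Y\to\gamma$. Therefore
\[\sbar/\shat=Y\Phi(s)/s\sim\gamma\,\Phi(s)/s,\]
and (c) follows from Lemma \ref{asym} and $s\sim s_0$.

(b) If $f_0>0$, apply (c) with $k=1$ and $c=f_0$. If $f_0=0$, apply (a) with $z=z_1$. The denominator is then at least $s_0$, and $\Phi(z_1)=o(s_0)$ by Lemma \ref{asym}. Finally, $r\ge f_0$ gives $1=\int rS\ge f_0\E[W]$, with equality if and only if $r$ is constant.

(d) Fix $x>0$, and let $A_n=\{R(u_n)>xz_1\}$. Apply \eqref{local}, \eqref{false} and \eqref{trigger} with $z=z_1$. Since $z_1-s_0\ge\rho$,
\[M(A)\le(K+1)\,\E[\varphi_{z_1}(W);R(W)>xz_1]+z_1(K+1)\Phi(z_1)+3z_1M.\]
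By (c), $M$ is asymptotic to a positive multiple of $Kz_1^2$. So Lemma \ref{asym} gives $\limsup M(A)/M\le c'\int_x^\infty g_k$, with $c'$ independent of $x$. This is less than $\delta$ for large $x$. Since $R^{-1}(xz_1)=O(F^{-1/k})$, the claim follows.
\end{proof}

\begin{remark}
Equilibrium enters this proof only through Lemma \ref{ineq}. If the players' total expected gain from best responding is $\varepsilon$, the two inequalities of that lemma hold with an additive error $O(\varepsilon/F)$. Parts (b)--(d) therefore also hold for approximate equilibria with $\varepsilon=o(F^{-2})$.
\end{remark}

\section{Proof of Proposition \ref{exist}}\label{app_exist}
We use the following theorem of Jacobovic, Levy and Solan \cite{jls}. Consider a Bayesian game with finitely many players, finite action sets, Polish type spaces, a common prior and bounded measurable payoffs. If the players can be ordered so that each knows the types of all those who follow her, then the game has a Bayesian equilibrium in behavior strategies.

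We construct such a game, in which the players' private information consists of arrival times. Agent $n$ knows $(t_1,\dots,t_n)$. His action is a plan that specifies, for each list of earlier signals, whether he misbehaves if $\tau_n=l$.

The operator is split into $N+1$ copies. Copy $j\le N$ knows $(t_1,\dots,t_j)$. Its plan specifies, for each list of the first $j$ signals, the inspection decision that falls due when agent $j$ signals, if there is one. Copy $N+1$ knows $(t_1,\dots,t_J)$, and its plan specifies the remaining decisions for each list of $N$ signals. Each copy receives the operator's utility from its own decisions.

Three more players, with actions $\alpha_1,\alpha_2,\alpha_3\in\{0,1\}$, set the travel cost. The first two have no information and form a copy gadget in the style of \cite{dgp}. The third knows $(t_1,\dots,t_J)$ and an independent variable $\zeta$, uniform on $[\Delta(1),\Delta(0)]$. If $V$ is the realized number of violators, their payoffs are respectively
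\[\one_{\{\alpha_1=\alpha_2\}},\qquad\alpha_2\Big(\frac{V}{N-K}-\alpha_1\Big),\qquad\alpha_3\big(\Delta^{-1}(\zeta)-\alpha_1\big).\]
An agent receives zero if he does not misbehave. Otherwise he receives $\Delta(1)+(\Delta(0)-\Delta(1))\alpha_3-p^t$, less $F$ if he is inspected. All payoffs are averaged over $(\tau_1,\dots,\tau_N)$ given $(t_1,\dots,t_J)$. The action sets are finite, the payoffs are bounded and the information is nested, so an equilibrium exists.

Let $x=\Pr(\alpha_1=1)$ in this equilibrium. If $x<\sbar$, then $\alpha_2=1$, and so $x=1\ge\sbar$. If $x>\sbar$, then $\alpha_2=0$, and so $x=0\le\sbar$. Both are contradictions, so $x=\sbar$. The third player then chooses $\alpha_3=\one_{\{\zeta<\Delta(\sbar)\}}$ almost surely. Hence a violator's travel cost saving has mean $\Delta(\sbar)$ and is independent of the log and the types.

Let $\sigma_n$ and $\psi_n^*$ be the probabilities of misbehavior and inspection induced by the mixed plans. The payoff of each agent and each copy is a sum of separate terms for the entries of its plan. So a best response is almost surely optimal entry by entry, which gives the conditions of Definition \ref{def_pbe}. \hfill$\square$

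\section{Proof of Proposition \ref{variants}}\label{app_var}
In both variants $\chi_n$ still does not depend on $\tau_n$. Inequality \eqref{compare} still holds when all agents are counted, and hence so do \eqref{prox} and $(1-s_0)M\le\rho K$. Below, $c_1$ and $c_2$ are positive constants that do not depend on $F$ or $N$.

(a) By the renewal-reward theorem, a positive limiting fraction of all agents have $\tau_n=l$ and $a_n\ge1$. By \eqref{residual}, each of them has $b_n<d$ with conditional probability at least $1-e^{-r(1)d}$. Since they misbehave with the constant probability $\sbar$, we get $C(\psi^{[d]})\ge c_1dM$ for $d\le1$ and large $N$. Take $d=4s_0/c_1$. For $\rho\le1/4$, inequality \eqref{prox} gives
\[s_0M\le2\rho(K+1)\Pr(W<d)=O(\rho Ks_0^k).\]
Hence $\sbar=O(F^{-k})$.

(b) The upper bound is $(1-s_0)M\le\rho K$, which also shows that $s>0$ for large $F$. Let $A_n$ be the event that $t_n-t_{n-1}>\delta$ and $t_{n+1}-t_n>\delta$, where $t_0=0$. Agent $n$ observes this event. By the renewal-reward theorem, $\sum_n\Pr(\tau_n=l,\ A_n)\ge c_2N$ for large $N$.

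The function $\Lambda$ is symmetric and non-decreasing in each argument, so $\Lambda(a_n,b_n)\ge\Lambda(\delta,\delta)>0$ on $A_n$. The agents' rationality gives $\pi_n\ge s(1-\sigma_n)$. Using \eqref{compare} with $\psi\equiv0$, and then Lemma \ref{arrivals}(a),
\[sM\ge\rho D(\psi^*)\ge\rho\,\lambda_l^{-1}\Lambda(\delta,\delta)\,s\,(c_2N-M).\]
Thus $M$ is at least a positive multiple of $\rho N$.

(c) Let $q_\delta=\Pr(W<2w\mid W>w+\delta)$. Condition on $\Past_n$, with $\tau_n=l$ and $a_n\ge w$. Given also that nobody arrives during the preview, the event $b_n<w$ has probability $1-S(a_n+w)/S(a_n+\delta)\ge q_\delta$. This probability is at most the one without the extra conditioning, so the probability given that somebody arrives is at least as large. A violator with $a_n<w$ is always inspected by $\psi^{[w]}$. Hence $C(\psi^{[w]})\ge q_\delta M$, and \eqref{prox} forces $M=0$. \hfill$\square$
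\end{appendices}

\end{document}
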